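\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\stI}{st.I_n}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bl}{\boldsymbol{\lambda}}

\title{Consistent Independence Testing for Mixed Data\\ with a Single Correlation Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test independence of a positive continuous variable $X$ and a count variable $Y$ with the sample correlation of $1/(X+a)$ and $1/(Y+b+1)$. For fixed $(a,b)$ this test misses some alternatives. We show that letting $(a,b)$ drift along a suitable deterministic sequence makes it consistent against every fixed alternative, without changing its normal null limit or its local power. We then characterize such sequences within compact subsets of $(0,\infty)^2$. For bounded counts, we give a necessary and sufficient transcendence condition. For arbitrary counts, a sequence converging along the graph of a function $\gamma$ meromorphic in the slit plane works exactly when $\gamma$ is not of bounded type and the convergence is slower than every power of $n$. For $d$ variables, slow drifts along power curves work exactly when the exponents are rationally independent. Finally, a product test with bounded, positive, one-to-one scores can be made consistent by a uniform perturbation of size $\delta_n\to0$ exactly when $n^{1/(2d)}\delta_n\to\infty$. All consistency statements are pointwise in the alternative.
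\end{abstract}

\section{Introduction}

Tests of independence are commonly divided into two groups. Correlation tests are simple and have normal null limits, but they miss some forms of dependence. Quadratic statistics, such as those of \cite{BKR,SRB}, detect every form, but their null limits are weighted sums of $\chi^2$ variables. Several constructions combine a simple limit with consistency. Some select the statistic from the data \cite{Bierens,KL}. Others compare neighbouring observations (see \cite{Chatterjee} and, for mixed data, \cite{KMJ}), or studentize a split or martingale version of a kernel statistic \cite{SKR,LLB}. Closest to the present work is the observation of Bierens \cite{Bierens}, developed in \cite{SW,CRSG,JSG}, that a moment depending analytically on a parameter vanishes either identically or only on a null set. Drawing the parameter at random therefore gives a consistent test. For each alternative almost every draw works, but no draw works for all alternatives.

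Let $X>0$ be absolutely continuous, let $Y$ take values in $\mathbb N_0$, and let $H_0$ be the hypothesis that they are independent. No moments are assumed. Given an i.i.d.\ sample of size $n$, Bucalo Jeli\'c, Cupari\'c and Milo\v sevi\'c \cite{BCM} test $H_0$ through the empirical version of the transform $E(e^{-sX}t^Y)$ of Baringhaus and Gaigall \cite{BG}. They subtract the product of its margins and integrate against $e^{-as}t^b$, where $a,b>0$. The result, $I_n(a,b)$, is the sample version of
\[
I(a,b)=\Cov\Big(\frac1{X+a},\frac1{Y+b+1}\Big).
\]
Let $\sigma^2(a,b)$ be the product of the variances of these two variables, and let $\widehat\sigma^2(a,b)$ be the product of their sample variances. The standardized statistic is
\[
\stI(a,b)=\sqrt n\,\frac{I_n(a,b)}{\widehat\sigma(a,b)},\qquad 0/0:=0,
\]
which is $(n-1)/\sqrt n$ times a Pearson correlation coefficient. In the simulations of \cite{BCM} it performed better than the corresponding consistent quadratic statistic, and $(a,b)=(1,5)$ was recommended. As noted there, however, $I_n$ can be close to zero under dependence.

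We ask whether the tuning parameters alone can remove this defect. By a \emph{tuning sequence} we mean a deterministic sequence $(a_n,b_n)$ in a compact subset of $(0,\infty)^2$. It is \emph{consistent} against a pair $(X,Y)$ if $|\stI(a_n,b_n)|\to\infty$ in probability, that is, if the power tends to one at every level. It is \emph{omnibus} if it is consistent against every dependent pair. At each $n$ the test examines one covariance chosen in advance, so one might expect that no sequence is omnibus. We prove that, for instance,
\begin{equation}\label{drift}
a_n=1+\frac1{\log n},\qquad b_n=5e^{1/\log n}
\end{equation}
is omnibus. It ceases to be so if the exponential is replaced by any of its Taylor polynomials. To our knowledge, it has not been shown before that a single correlation of nonrandom monotone scores can be an omnibus test.

In Section~\ref{sec:biv} we characterize consistent sequences, among all tuning sequences when the counts are bounded, and along meromorphic curves when they are arbitrary. The second result is a uniqueness theorem for a transform restricted to a curve. Questions of this kind are studied for the Fourier transform in \cite{HM}, and for Laplace transforms on product grids in \cite{LD}. Section~\ref{sec:multi} treats independence of two vectors and total independence. Section~\ref{sec:power} discusses power and determines how much the scores must be changed to obtain consistency.

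\section{Asymptotic properties of $I_n$ with drifting parameters}\label{sec:biv}

We first reduce consistency to a statement about the function $I$.

\begin{theorem}\label{basic}
Let $Y$ be nondegenerate and let $(a_n,b_n)$ be a tuning sequence.
\begin{itemize}
\item Under $H_0$, $\stI(a_n,b_n)\overset d\to\mathcal N(0,1)$. If also $(a_n,b_n)\to(a,b)$, then $\stI(a_n,b_n)-\stI(a,b)\overset P\to0$.
\item The sequence is consistent against $(X,Y)$ if and only if $\sqrt n\,|I(a_n,b_n)|\to\infty$. Moreover,
\begin{equation}\label{as}
\stI(a_n,b_n)=(1+o(1))\frac{\sqrt n\,I(a_n,b_n)}{\sigma(a_n,b_n)}+O(\sqrt{\log n})\quad\text{a.s.}
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{basic}]
Let $E_n$ denote the sample mean, and let $\bar f_n,\bar g_n$ be the variables $1/(X+a_n)$ and $1/(Y+b_n+1)$ centred at their expectations. They are uniformly bounded, and
\[
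(I_n-I)(a_n,b_n)=(E_n-E)(\bar f_n\bar g_n)-E_n\bar f_n\,E_n\bar g_n .
\]
This is $O_P(n^{-1/2})$ by Chebyshev's inequality. It is $O(\sqrt{\log n/n})$ almost surely by Hoeffding's inequality and the Borel--Cantelli lemma. In the same way $(\widehat\sigma-\sigma)(a_n,b_n)\to0$ almost surely. Since $\sigma$ is continuous and positive, the second assertion follows.

If $(a_n,b_n)\to(a,b)$, then $\bar f_n\to\bar f$ and $\bar g_n\to\bar g$ uniformly, where $\bar f,\bar g$ correspond to $(a,b)$. Hence $\sqrt n(E_n-E)(\bar f_n\bar g_n-\bar f\bar g)\to0$ in $L^2$, and under $H_0$
\begin{equation}\label{lin}
\stI(a_n,b_n)=\frac{\sqrt n\,E_n(\bar f\bar g)}{\sigma(a,b)}+o_P(1).
\end{equation}
This gives the first assertion for convergent sequences. The general case follows by passing to convergent subsequences.
\end{proof}

Next we describe the functions that can occur as $I$. Let $\Omega=\mathbb C\setminus(-\infty,0]$, and let $\mathcal H$ be the algebra of bounded holomorphic functions on $\Omega$ that are real on $(0,\infty)$. All roots are principal, and $V(z)=(1+\sqrt z)^{-8}$. The proof of part (ii) below combines two classical devices: Smirnov's argument for Cauchy integrals (see \cite{Duren}) and the random signs of Marcinkiewicz and Zygmund.

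\begin{lemma}\label{structure}
\begin{itemize}
\item[(i)] Let $R_1,R_2,\ldots\in\mathcal H$, not all zero, satisfy $\sum_k\|R_k\|_\infty<\infty$ and $\sum_kR_k=0$. Then there is a dependent pair, with $Y$ supported on $\{k:R_k\ne0\}$, such that for some $\eta>0$
\[
I(a,b)=\eta V(a)\sum_{k\ge1}\frac{R_k(a)}{b+k+1}.
\]
\item[(ii)] For a dependent pair, put $\nu=P_{(X,Y)}-P_X\otimes P_Y$, $\nu_k=\nu(\,\cdot\times\{k\})$ and $S_k(z)=\int(x+z)^{-1}\nu_k(dx)$. Then some $S_k$ is not identically zero, and
\[
I(a,b)=\sum_{k\ge0}\frac{S_k(a)}{b+k+1}.
\]
There is a holomorphic function $W$ on $\Omega$, real on $(0,\infty)$, such that
\begin{equation}\label{major}
\pi\|S(z)\|\le|e^{W(z)}|\quad(z\in\Omega),\qquad\text{where }\|S(z)\|^2=\sum_k|S_k(z)|^2 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{structure}]
(i) On $\Omega$ we have $|1+\sqrt z|^2\ge1+|z|$, so $|V(z)|\le(1+|z|)^{-4}$. By Fatou's theorem, each $R\in\mathcal H$ has nontangential boundary values almost everywhere. Put
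\[
\phi_R(x)=-\frac1\pi\operatorname{Im}(RV)(-x+i0),\qquad\text{so that}\quad|\phi_R(x)|\le\|R\|_\infty(1+x)^{-4}.
\]
Apply Cauchy's formula to $RV$ on $\{\rho<|z|<1/\rho,\ |\arg z|<\pi-\rho\}$ and let $\rho\to0$. Dominated convergence and the symmetry $R(\bar z)=\overline{R(z)}$ give
\begin{equation}\label{cauchy}
R(z)V(z)=\int_0^\infty\frac{\phi_R(x)}{x+z}\,dx,\qquad\int_0^\infty\phi_R(x)\,dx=0.
\end{equation}
The second identity follows from the first on multiplying by $z$ and letting $z\to+\infty$.

Let $\eta=1/\sum_k\|R_k\|_\infty$ and $p_k=\eta\|R_k\|_\infty$. The function
\[
(x,k)\mapsto3p_k(1+x)^{-4}+\eta\phi_{R_k}(x)
\]
is nonnegative. By \eqref{cauchy} and $\sum_k\phi_{R_k}=0$ a.e., it is a joint density with margins $3(1+x)^{-4}$ and $p_k$. Thus $\nu_k(dx)=\eta\phi_{R_k}(x)\,dx$. These measures are not all zero, and \eqref{cauchy} gives the formula for $I$.

(ii) The formula for $I$ is immediate, and the Stieltjes transform determines a finite signed measure. For such a measure $\tau$ on $(0,\infty)$, write $S_\tau(z)=\int(x+z)^{-1}\tau(dx)$. If $\tau$ is positive and nonzero, then $S_\tau$ maps $\Omega$ into $\Omega$. Hence $|\arg S_\tau^{1/4}|<\pi/4$ and $|S_\tau|^{1/4}\le\sqrt2\re S_\tau^{1/4}$.

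Let $\zeta=(\zeta_k)$ be independent symmetric signs, and put $\mu=2\sum_k|\nu_k|$ and $\mu_\zeta=\mu+\sum_k\zeta_k\nu_k$. Both measures are finite, positive and nonzero, so
\[
\Big|\sum_k\zeta_kS_k\Big|^{1/4}=|S_{\mu_\zeta}-S_\mu|^{1/4}\le\sqrt2\re\big(S_{\mu_\zeta}^{1/4}+S_\mu^{1/4}\big)=:u_\zeta .
\]
The function $u_\zeta(z)$ is jointly continuous in $(\zeta,z)$, harmonic in $z$, and invariant under $z\mapsto\bar z$. Its average $u=E_\zeta u_\zeta$ is therefore harmonic and has the same invariance. Khintchine's inequality \cite[Appendix C]{Grafakos} states that $(\sum|c_k|^2)^{p/2}\le C_pE|\sum\zeta_kc_k|^p$ for all $p>0$. With $p=1/4$ it gives $(\pi\|S\|)^{1/4}\le Cu$ for an absolute constant $C$.

Since $\Omega$ is simply connected, there is a holomorphic $W$ with $\re W=4Cu$ and $W(1)$ real. By symmetry, $W$ is real on $(0,\infty)$. The inequality $x\le\exp(4x^{1/4})$ now gives \eqref{major}.
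\end{proof}

Let $\mathcal Q$ be the set of nonzero polynomials in $b$ with coefficients in $\mathcal H$, that is, of functions
\[
Q(a,b)=\sum_{i=0}^mA_i(a)b^i,\qquad A_i\in\mathcal H\text{ not all zero}.
\]
This set is closed under multiplication. Every nonzero real polynomial in $(a,b)$ belongs to it after division by a power of $1+\sqrt a$. We use the convention $\log0=-\infty$.

\begin{theorem}\label{bounded}
A tuning sequence is consistent against every dependent pair with bounded $Y$ if and only if
\begin{equation}\label{trans}
\log|Q(a_n,b_n)|=o(\log n)\qquad\text{for every }Q\in\mathcal Q.
\end{equation}
In that case $|\stI(a_n,b_n)|=n^{1/2-o(1)}$ almost surely for each such pair.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{bounded}]
Let $Q\in\mathcal Q$ have degree $m$. Partial fractions in $b$ give
\[
\frac{Q(a,b)}{\prod_{k=1}^{m+2}(b+k+1)}=\sum_{k=1}^{m+2}\frac{R_k(a)}{b+k+1},\qquad R_k\in\mathcal H.
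\]
Here $\sum_kR_k=0$, because the left side is $O(b^{-2})$. By Lemma~\ref{structure}(i), there is a dependent pair with bounded $Y$ for which
\begin{equation}\label{factor}
I=Q\times(\text{a positive continuous function on }(0,\infty)^2).
\end{equation}
Conversely, for a dependent pair with $Y\le N$, Lemma~\ref{structure}(ii) shows that \eqref{factor} holds with
\[
Q(a,b)=\sum_{k=0}^Ne^{-W(a)}S_k(a)\prod_{0\le l\le N,\ l\ne k}(b+l+1).
\]
The coefficients belong to $\mathcal H$ by \eqref{major}. Substituting $b=-k-1$, where $S_k\not\equiv0$, shows that $Q\ne0$.

By Theorem~\ref{basic}, the stated consistency is therefore equivalent to $\sqrt n\,|Q(a_n,b_n)|\to\infty$ for all $Q\in\mathcal Q$. Condition \eqref{trans} clearly implies this. In the other direction, apply it to $Q^j$ to obtain $|Q(a_n,b_n)|\ge n^{-1/(2j)}$ eventually, for every $j$. As $Q(a_n,b_n)$ is bounded, \eqref{trans} follows. The last assertion follows from \eqref{as}.
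\end{proof}

A natural first attempt would be to let $(a_n,b_n)$ sweep slowly through a region. This never works.

\begin{corollary}\label{sweep}
If a tuning sequence is omnibus, then neither the limit points of $(a_n)$ nor those of $(b_n)$ fill an interval. In particular, an omnibus sequence with $a_{n+1}-a_n\to0$ and $b_{n+1}-b_n\to0$ converges.
\end{corollary}

\begin{proof}[\bf Proof of Corollary \ref{sweep}]
Suppose that the limit points of $(a_n)$ fill an open interval $J$. For each $N$, the open set $\bigcup_{n\ge N}(a_n-1/n,a_n+1/n)$ is dense in $J$. By Baire's theorem, some $c$ satisfies $|a_n-c|<1/n$ infinitely often. Then \eqref{trans} fails for $Q=(a-c)(1+\sqrt a)^{-2}$. For $(b_n)$, use $Q=b-c$. Finally, the limit points of a bounded sequence with vanishing increments form a connected set.
\end{proof}

We now allow unbounded counts and consider convergence along a curve. A meromorphic function on $\Omega$ is of \emph{bounded type} if it is a ratio of two bounded holomorphic functions on $\Omega$.

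\begin{theorem}\label{curve}
Let $\gamma$ be meromorphic on $\Omega$ and real on a real neighbourhood of $a_0>0$, with $0<\gamma(a_0)<\infty$.
\begin{itemize}
\item There is a dependent pair with $I(a,\gamma(a))=0$ for all real $a$ near $a_0$ if and only if $\gamma$ is of bounded type.
\item A tuning sequence with $a_n\to a_0$ and $b_n=\gamma(a_n)$ is omnibus if and only if $\gamma$ is not of bounded type and $\log|a_n-a_0|=o(\log n)$. In that case, for each dependent pair there are $c\ne0$ and $\kappa\in\mathbb N_0$ such that
\[
\stI(a_n,b_n)\sim c\sqrt n\,(a_n-a_0)^\kappa\quad\text{a.s.}
\]
\end{itemize}
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{curve}]
Suppose that $\gamma=A/B$ with $A,B$ bounded and holomorphic. The identity theorem gives $\gamma(\bar z)=\overline{\gamma(z)}$. After multiplying $A$ and $B$ by $\overline{B(\bar z)}$, we may thus assume that $A,B\in\mathcal H$. The pair satisfying \eqref{factor} with $Q=B(a)b-A(a)$ has $I(a,\gamma(a))=0$.

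Conversely, suppose that $I(a,\gamma(a))=0$ near $a_0$ for some dependent pair. Constants are of bounded type, so let $\gamma$ be nonconstant. The set
\[
D=\big\{z\in\Omega:\gamma(z)\in\{-1,-2,\ldots\}\cup\{\infty\}\big\}
\]
is countable and closed in $\Omega$. Hence $\Omega\setminus D$ is open and connected, and it contains $a_0$. Since $\sum_k|S_k(z)|\le2/\operatorname{dist}(z,(-\infty,0])$, the series below converges locally uniformly on $\Omega\setminus D$. By the identity theorem,
\begin{equation}\label{ident}
\sum_{k\ge0}\frac{S_k(z)}{\gamma(z)+k+1}=0,\qquad z\in\Omega\setminus D.
\end{equation}
Choose $m$ with $S_m\not\equiv0$, and put $U=S_m/(\gamma+m+1)$. We claim that $|U|\le\pi\|S\|$ on $\Omega\setminus D$. Where $|\gamma+m+1|\ge1/2$, we have $|U|\le2|S_m|$. Elsewhere $|\gamma+k+1|\ge|k-m|-1/2$ for all $k\ne m$, so \eqref{ident} and the Cauchy--Schwarz inequality give
\[
|U|\le\sum_{k\ne m}\frac{|S_k|}{|k-m|-1/2}\le\Big(2\sum_{j\ge1}(j-1/2)^{-2}\Big)^{1/2}\|S\|=\pi\|S\|.
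\]
By \eqref{major}, the meromorphic function $Ue^{-W}$ is bounded by one on a dense subset of $\Omega$. It is therefore holomorphic and bounded on $\Omega$, and it is not identically zero. The function $S_me^{-W}$ is bounded as well. Hence
\[
\gamma+m+1=\frac{S_me^{-W}}{Ue^{-W}}
\]
is of bounded type, and so is $\gamma$. This proves the first assertion.

In the second assertion, the condition on $\gamma$ is necessary by the first assertion and Theorem~\ref{basic}. The condition on $a_n$ is necessary by \eqref{trans} with $Q=(a-a_0)(1+\sqrt a)^{-2}$. If both hold, then for each dependent pair the analytic function $I(a,\gamma(a))$ vanishes to some finite order $\kappa\ge0$ at $a_0$. Since $|a_n-a_0|^\kappa=n^{-o(1)}$, the conclusion follows from \eqref{as}.
\end{proof}

\begin{corollary}\label{expo}
The sequence \eqref{drift} is omnibus. Moreover, $X$ and $Y$ are independent if and only if
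\begin{equation}\label{char}
\Cov\Big(\frac1{X+a},\frac1{Y+e^a}\Big)=0
\end{equation}
for all $a$ in some nonempty open subinterval of $(0,\infty)$.
\end{corollary}

\begin{proof}[\bf Proof of Corollary \ref{expo}]
The zeros $z_j$ of a nonzero function of bounded type on $\Omega$ satisfy the Blaschke condition $\sum_j\re\sqrt{z_j}/(1+|z_j|)<\infty$ (see \cite{Duren}). The zeros $2\pi ij$, $j\ne0$, of $e^z-1$ violate it, so $e^z$ is not of bounded type. Apply Theorem~\ref{curve} to $\gamma(z)=5e^{z-1}$ and to $\gamma(z)=e^z-1$.
\end{proof}

\begin{remark}
Krein's theorem \cite[Lecture 16]{Levin} states that an entire function $F$ is of bounded type in two complementary half-planes if and only if it has exponential type and $\log^+|F(w)|/(1+|w|^2)$ is integrable along their common boundary. Apply it to $F(w)=\gamma(w^2)$. A sufficiently slow drift along a real entire function $\gamma$ is then omnibus if $\gamma$ has order greater than $1/2$. It is never omnibus if the order is less than $1/2$, which includes all polynomials.
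\end{remark}

\begin{remark}
The characterization \eqref{char} uses the discreteness of $Y$. Write $z=A_1/B_1$ and $\log z=A_2/B_2$, where $B_1=(1+\sqrt z)^{-2}$ and $B_2=\sqrt z\,B_1$. All four functions belong to $\mathcal H$. For small $\eta>0$,
\[
9(1+x)^{-4}(1+y)^{-4}+\eta\big(\phi_{A_1}(x)\phi_{B_2}(y)-\phi_{B_1}(x)\phi_{A_2}(y)\big)
\]
is a density on $(0,\infty)^2$. By \eqref{cauchy}, the covariance of $1/(X+a)$ and $1/(Y+c)$ under this density is $\eta(VB_1)(a)(VB_2)(c)(a-\log c)$. This continuous pair is dependent, yet it satisfies \eqref{char} for every $a>0$.
\end{remark}

\begin{remark}\label{unb}
Boundedness of $Y$ cannot be dropped from Theorem~\ref{bounded}. Let $\Psi(b)=\sum_{k\ge3}2^{-k}/(b+k+1)$, $b_n=1+1/\log n$ and $a_n=\Psi(b_n)$. Termwise partial fractions give
\[
\frac{a-\Psi(b)}{(1+\sqrt a)^2(b+2)(b+3)}=\sum_{k\ge1}\frac{R_k(a)}{b+k+1},
\]
where $R_k\in\mathcal H$, $\|R_k\|_\infty=O(2^{-k})$ and $\sum_kR_k=0$. By Lemma~\ref{structure}(i), the sequence is not omnibus.

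Nevertheless, it satisfies \eqref{trans}. It suffices to show that $Q(\Psi(b),b)$ cannot vanish identically near $b=1$ for $Q\in\mathcal Q$. Suppose that it does. As $\Psi$ maps the upper half-plane into $\Omega$, the function then vanishes on that half-plane, and by continuity at each real $b$ with $0<\Psi(b)<\infty$. Between any two consecutive poles, $\Psi$ takes every value $a>0$. Thus each polynomial $Q(a,\cdot)$ has infinitely many zeros, which is a contradiction.
\end{remark}

\section{From bivariate to multivariate: Drifts along power curves}\label{sec:multi}

Let $d=r_1+r_2$ with $r_1,r_2\ge1$, and let $\boldsymbol Z=(X_1,\ldots,X_{r_1},Y_1+1,\ldots,Y_{r_2}+1)$, where the $X_j$ are positive and absolutely continuous and the $Y_k$ are counts. The two multivariate problems of \cite{BCM} can be treated together. Let $\mathcal B$ be the partition of $\{1,\ldots,d\}$ into the continuous block and the count block (independence of two vectors), or into singletons (total independence). The null hypothesis is that
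\[
\nu:=P_{\boldsymbol Z}-\bigotimes_{B\in\mathcal B}P_{\boldsymbol Z_B}=0 .
\]

By \emph{scores} we mean bounded, positive, measurable functions $\bff=(f_1,\ldots,f_d)$ on $(0,\infty)$. Put $f_B=\prod_{j\in B}f_j(Z_j)$ and
\begin{gather*}
I_n(\bff)=E_n\prod_Bf_B-\prod_BE_nf_B,\qquad I(\bff)=\int\prod_{j=1}^df_j(z_j)\,\nu(d\boldsymbol z),\\
\sigma^2(\bff)=\sum_{\mathcal C\subset\mathcal B,\ |\mathcal C|\ge2}\ \prod_{B\in\mathcal C}\Var f_B\prod_{B\notin\mathcal C}(Ef_B)^2 .
\end{gather*}
Let $\widehat\sigma^2$ be the version of $\sigma^2$ with sample means and variances, and let $\stI=\sqrt nI_n/\widehat\sigma$. The terms consistent and omnibus keep their meaning. For $f_j(z)=1/(z+\lambda_j)$ we write $\bl=(\boldsymbol a,\boldsymbol b)$ in place of $\bff$. Then $I_n(\bl)$ is the statistic $I_n^{r_1,r_2}$ or $\widetilde I_n^{r_1,r_2}$ of \cite{BCM}.

The function $I(\bl)$ is real-analytic on $(0,\infty)^d$, and it is the Laplace transform of the Laplace transform of $\nu$. Under an alternative, it therefore does not vanish identically on any nonempty open set.

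\begin{lemma}\label{multibasic}
Let the scores $\bff_n$ converge uniformly to scores $\bff$.
\begin{itemize}
\item Under the null hypothesis, if $\sigma(\bff)>0$, then $\stI(\bff_n)=\stI(\bff)+o_P(1)\overset d\to\mathcal N(0,1)$.
\item If $\sqrt n\,|I(\bff_n)|\to\infty$, the test is consistent. The converse holds when $\sigma(\bff)>0$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{multibasic}]
The statistic $I_n(\bff_n)$ is a fixed polynomial in sample means of bounded, uniformly convergent functions. Taylor's formula and the argument for Theorem~\ref{basic} give
\[
\sqrt n(I_n-I)(\bff_n)=\sqrt n(E_n-E)\Lambda+o_P(1),\qquad\Lambda=\prod_Bf_B-\sum_Bf_B\prod_{B'\ne B}Ef_{B'}.
\]
Under the null hypothesis, substituting $f_B=(f_B-Ef_B)+Ef_B$ shows that $\Var\Lambda=\sigma^2(\bff)$. Also, $\widehat\sigma(\bff_n)$ is bounded and converges in probability to $\sigma(\bff)$. It vanishes only if at most one $f_B$ varies over the sample, and then $I_n=0$. Both assertions follow.
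\end{proof}

\begin{theorem}\label{power}
Let $\bl\in(0,\infty)^d$, $\theta_1,\ldots,\theta_d>0$ and $0<\epsilon_n\to0$, and put
\[
\bl_n=\bl+(\epsilon_n^{\theta_1},\ldots,\epsilon_n^{\theta_d}).
\]
In either testing problem, $\stI(\bl_n)$ is omnibus if and only if $\theta_1,\ldots,\theta_d$ are linearly independent over $\mathbb Q$ and $\log\epsilon_n=o(\log n)$. If either condition fails, the undetected alternative can be given any prescribed univariate margins of the stated types with infinite supports.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{power}]
For sufficiency we use the leading-monomial argument familiar from valuation theory. Let $\Phi(\bl+\boldsymbol x)=\sum_{\boldsymbol k}c_{\boldsymbol k}\boldsymbol x^{\boldsymbol k}$ be analytic and not identically zero near $\boldsymbol x=\boldsymbol0$. The numbers $\langle\boldsymbol\theta,\boldsymbol k\rangle$, $\boldsymbol k\in\mathbb N_0^d$, are distinct, and only finitely many lie below any given bound. Among those with $c_{\boldsymbol k}\ne0$, let $\kappa$ be the least, and let $c$ be its coefficient. By absolute convergence, the other terms contribute $O(\epsilon^{\kappa'})$ for some $\kappa'>\kappa$. Thus
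\begin{equation}\label{mono}
\Phi\big(\bl+(\epsilon^{\theta_1},\ldots,\epsilon^{\theta_d})\big)\sim c\,\epsilon^\kappa,\qquad\epsilon\downarrow0 .
\end{equation}
Taking $\Phi=I$ gives $\sqrt n\,|I(\bl_n)|=n^{1/2-o(1)}$, and Lemma~\ref{multibasic} applies.

For necessity, let $F_j$ be the prescribed law of $Z_j$, and let $Q$ be a nonzero real polynomial of degree $m$ in $d$ variables. Since $F_j$ has infinite support, there is a bounded function $h_j$ with bounded support, not zero $F_j$-a.e., such that $\int z^kh_j\,dF_j=0$ for $0\le k\le m$. For small $\eta>0$, give $\boldsymbol Z$ the density
\[
1+\eta\,Q(-\boldsymbol z)\prod_{j=1}^dh_j(z_j)
\]
with respect to $F_1\otimes\cdots\otimes F_d$. The perturbation integrates to zero in each variable. Hence every proper subvector has independent components with the prescribed laws, and $\sigma(\bl)>0$.

For $1\le k\le m$, the ratio $((-z)^k-x^k)/(z+x)$ is a polynomial in $z$ of degree $k-1$, so it is orthogonal to $h_j$. Applying this to each monomial of $Q$ gives
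\begin{equation}\label{polyfactor}
I(\boldsymbol x)=\eta\,Q(\boldsymbol x)\prod_{j=1}^d\int\frac{h_j(z)}{z+x_j}\,F_j(dz),\qquad\boldsymbol x\in(0,\infty)^d .
\end{equation}
No factor vanishes identically, so this law is an alternative in both problems.

If $\langle\boldsymbol\theta,\boldsymbol k\rangle=\langle\boldsymbol\theta,\boldsymbol l\rangle$ for distinct $\boldsymbol k,\boldsymbol l\in\mathbb N_0^d$, take $Q(\boldsymbol x)=(\boldsymbol x-\bl)^{\boldsymbol k}-(\boldsymbol x-\bl)^{\boldsymbol l}$. Then $I(\bl_n)=0$ for all $n$. If $\epsilon_n\le n^{-\beta}$ infinitely often for some $\beta>0$, take $Q(\boldsymbol x)=(x_1-\lambda_1)^m$ with $m\theta_1\beta>1/2$. Then $\sqrt n\,I(\bl_n)\to0$ along a subsequence. In both cases the test is inconsistent by Lemma~\ref{multibasic}.
\end{proof}

\begin{remark}
The simulations in \cite{BCM} use one value of $a$ for all continuous components and one value of $b$ for all counts. If $d\ge3$, no sequence of this form in a compact subset of $(0,\infty)^d$ is omnibus. Indeed, \eqref{polyfactor} applies with $Q=x_i-x_j$ for two components of the same type.
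\end{remark}

\section{Power properties}\label{sec:power}

A convergent drift has no effect on the limiting power against contiguous alternatives.

\begin{corollary}\label{local}
Let $(a_n,b_n)\to(a,b)\in(0,\infty)^2$, and let $P_0$ be a bivariate null law with nondegenerate $Y$. Suppose that the observations have density $1+h/\sqrt n$ with respect to $P_0$, where $h$ is bounded and $E_0h=0$. Then, with $\bar f,\bar g$ and $\sigma$ computed under $P_0$,
\[
\stI(a_n,b_n)\overset d\to\mathcal N\Big(\frac{E_0(h\bar f\bar g)}{\sigma(a,b)},1\Big).
\]
\end{corollary}

\begin{proof}[\bf Proof of Corollary \ref{local}]
Under $P_0$ the log-likelihood ratio is $\sqrt nE_nh-E_0h^2/2+o_P(1)$. Combine this with \eqref{lin} and Le Cam's third lemma \cite[Example 6.7]{vdV}.
\end{proof}

Within the family $1/(z+\lambda)$, consistency required a drift slower than every power of $n$. General scores allow a much smaller change, and its order can be determined exactly.

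\begin{theorem}\label{price}
Let $\bff$ be one-to-one scores and let $0<\delta_n\to0$. In either problem of Section~\ref{sec:multi}, deterministic scores $\bff_n$ with $\max_j\|f_{n,j}-f_j\|_\infty\le\delta_n$ and $\stI(\bff_n)$ omnibus exist if and only if
\[
n^{1/(2d)}\delta_n\to\infty .
\]
In particular, the threshold for a single correlation coefficient is $n^{-1/4}$.
\end{theorem}

\begin{proof}[\bf Proof of Theorem \ref{price}]
Suppose that $\sqrt n\,\delta_n^d\to\infty$. Put $M_n=\min(\sqrt n\,\delta_n^d,1/\delta_n)$ and, for large $n$, $\epsilon_n=1/\log M_n$. Choose rationally independent $\theta_j>0$, and set
\[
\lambda_{n,j}=1+\epsilon_n^{\theta_j},\qquad f_{n,j}(z)=f_j(z)+\frac{\delta_n}{z+\lambda_{n,j}} .
\]
Then $\|f_{n,j}-f_j\|_\infty\le\delta_n$. Under an alternative, expanding the product gives
\[
I(\bff_n)=\sum_{m=0}^d\delta_n^m\Phi_m(\bl_n).
\]
The $\Phi_m$ are real-analytic and do not depend on $n$, and $\Phi_d(\bl)=I(\bl)$ is not identically zero. Let $m$ be the least index with $\Phi_m\not\equiv0$. By \eqref{mono}, $\Phi_m(\bl_n)\sim c\epsilon_n^\kappa$ with $c\ne0$. The later terms are $O(\delta_n^{m+1})$, and $\delta_n\le1/M_n=o(\epsilon_n^\kappa)$. Hence, for large $n$,
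\[
\sqrt n\,|I(\bff_n)|\sim|c|\sqrt n\,\delta_n^m\epsilon_n^\kappa\ge\frac{|c|M_n}{(\log M_n)^\kappa}\to\infty .
\]
The test is omnibus by Lemma~\ref{multibasic}.

Conversely, fix margins $F_j$ with infinite supports. Choose bounded functions $h_j$, not zero $F_j$-a.e., with $\int h_j\,dF_j=\int f_jh_j\,dF_j=0$. For small $\eta>0$, the law with density $1+\eta\prod_jh_j(z_j)$ with respect to $F_1\otimes\cdots\otimes F_d$ is an alternative. It has $\sigma(\bff)>0$, since the $f_j$ are positive and one-to-one and the components within each block are independent. For any admissible $\bff_n$,
\[
I(\bff_n)=\eta\prod_{j=1}^d\int(f_{n,j}-f_j)h_j\,dF_j=O(\delta_n^d).
\]
By Lemma~\ref{multibasic}, consistency forces $\sqrt n\,\delta_n^d\to\infty$.
\end{proof}

If $\bff$ comes from a nonnegative product weight in the construction of \cite{BCM}, so do the scores used in this proof. One adds $\delta_ne^{-\lambda_{n,j}s}$ or $\delta_nt^{\lambda_{n,j}}$ to the $j$th factor of the weight.

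These results give no uniform guarantee. By \eqref{factor}, for every $n$ there are dependent pairs with $I(a_n,b_n)=0$, and the exponent $\kappa$ in Theorem~\ref{curve} can be arbitrarily large. We report no simulations and claim no improvement in small samples. The following example shows the scale involved.

\subsubsection*{Example: An alternative missed at $(a,b)=(1,5)$}

Let $X$ be standard exponential, and let
\[
P(Y=k\mid X)=\frac13+\frac{c_k}{48}(2e^{-X}-1),\qquad(c_1,c_2,c_3)=(7,-16,9).
\]
Direct calculation gives
\[
I(a,b)=\frac{5-b}{24(b+2)(b+3)(b+4)}\,\Cov\Big(2e^{-X},\frac1{X+a}\Big),
\]
and the last covariance is positive. Thus $\stI(1,5)$ stays bounded in probability. Along \eqref{drift}, on the other hand, $\stI\sim-c\sqrt n/\log n$ almost surely, with $c\approx0.018$. The dependence is detected, but high power takes millions of observations.

\section{Conclusion}

The linear statistic for mixed data can be made consistent against all fixed alternatives by a deterministic choice of its tuning parameters. It remains one correlation coefficient, computable in linear time, with its original null limit and local power. Omnibus consistency alone is therefore not a reason to prefer the quadratic statistic. A comparison has to rest on how power is distributed over directions, in the spirit of \cite{Janssen}. We have not characterized arbitrary tuning sequences for unbounded counts, where Remark~\ref{unb} shows that condition \eqref{trans} is not sufficient. Parameters tending to zero or infinity also remain to be studied.

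\end{document}
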